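\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\tr}{tr}

\title{Adversarial Combinatorial Bandits with Non-linear Rewards:\\
The Logarithmic Factor Is Necessary Until It Saturates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial combinatorial bandits in which $K$ out of $N$ arms are selected in each of $T$ rounds, and the mean reward is a known function $g$ of their total value. For a polynomial $g$ of degree $d<K$, Chen, Han and Wang (2021) proved a regret upper bound $O(\sqrt{N^dTK\log N})$ and a lower bound $\Omega_{g,d,K}(\sqrt{N^dT})$, and asked how the latter depends on $(g,d,K)$. For normalized $g$, $N\ge 2K$ and $T$ above an explicit threshold, we prove the lower bound
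\[
\Omega_d\left(\sqrt{T\tbinom Nd\min\left\{\log\tbinom NK,\ \tbinom Kd\right\}}\right).
\]
It is tight up to a constant depending only on $d$ when $N\le K\exp(K^{d-1})$, and up to a further factor $\sqrt{\log K}$ for larger $N$. Thus, for $d\ge2$, the logarithmic factor is necessary until $N$ is exponentially large in $K^{d-1}$, and it disappears when $K$ is fixed. For every other non-constant reward function we determine the large-horizon minimax regret up to absolute constants, without assuming smoothness.
\end{abstract}

\section{Introduction}

This paper concerns adversarial combinatorial bandits with a non-linear link function, a model introduced by Chen, Han and Wang~\cite{CHW}. In round $t$, an adaptive adversary secretly fixes $v_t\in[0,1]^N$. The learner selects a set $S_t\subseteq[N]$ of $K$ arms and sees only a binary reward $r_t$ of mean $R(S_t,v_t)$, where
\[
R(S,v):=g\Big(\sum_{i\in S}v_i\Big)
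\]
and $g:[0,K]\to[0,1]$ is known. Performance is measured by the regret
\begin{equation}\label{eq:regret}
\max_{|S^\star|=K}\E\Big[\sum_{t=1}^T R(S^\star,v_t)-R(S_t,v_t)\Big].
\end{equation}

The main theorem of~\cite{CHW} treats links that are $K$ times continuously differentiable. If $g$ is a polynomial of degree $d<K$, it places the minimax regret, for large $T$, between $c_{g,d,K}\sqrt{N^dT}$ and $O(\sqrt{N^dTK\log N})$. For the other smooth links it gives the rate $\Theta_{g,K}(\sqrt{N^KT})$. The first pair of bounds differs by $\sqrt{\log N}$ and by an unspecified function of $(g,d,K)$. Finding that function is posed as an open problem in~\cite[Remark~1]{CHW}.

The factor $K\log N$ is essentially the logarithm of the number of actions. For multi-armed bandits and for semi-bandits, the corresponding logarithm of $N$ is an artifact of exponential weights~\cite{AB,ABL}. This leads to the following question.

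\begin{question}\label{q:main}
For a polynomial link, must the regret contain the factor $\sqrt{\log\binom NK}$? More generally, how does the minimax regret depend on $N$ and $K$ jointly?
\end{question}

\subsection{Our results}

The answer depends on which of $\log\binom NK$ and $\binom Kd$ is smaller. The following corollary summarizes Theorem~\ref{thm:main}.

\begin{corollary}[Informal]\label{cor:informal}
Let $\inf g=0$, $\sup g=1$, $N\ge2K$, and let $T$ be large. If $g$ is a polynomial of degree $d<K$, the minimax regret is
\[
\begin{cases}
\Theta_d\big(\sqrt{N^dTK\log(N/K)}\big), & N\le K\exp(K^{d-1}),\\[3pt]
\Omega_d\big(\sqrt{N^dTK^d}\big)\ \text{and}\ O_d\big(\sqrt{N^dTK^d\log K}\big), & N> K\exp(K^{d-1}).
\end{cases}
\]
For every other $g$, continuous or not, it is $\Theta\big(\sqrt{\binom NKT}\big)$ with absolute constants.
\end{corollary}

Our main contribution is the lower bound for polynomials. The averaging argument of~\cite{CHW} has order $\sqrt{T\binom Nd/\binom Kd}$, which decreases with $K$. We improve it by a factor of order up to $\binom Kd$. For a quadratic link, for example, the minimax regret is $\Theta(N\sqrt{TK\log(N/K)})$, with absolute constants, throughout $2K\le N\le Ke^K$. The accompanying upper bound shows that the growth with $\log N$ does eventually stop. In particular, for fixed $g$ and $K$ the rate is exactly $\min\{T,\sqrt{N^dT}\}$.

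\subsection{Dynamic assortment optimization}\label{sec:mnl}

The motivating application in~\cite{CHW} is the multinomial logit model. A customer who is offered $S_t$ buys product $i\in S_t$ with probability $v_{ti}/(1+\sum_{j\in S_t}v_{tj})$, and otherwise buys nothing. The seller sees the choice. With unit profits, the link is $g(x)=x/(1+x)$. Our explicit constants remove the unspecified dependence on $K$ from the rate obtained in~\cite{CHW}.

\begin{corollary}\label{cor:mnl}
Let $N\ge2K$ and $T\ge4^K(K+1)^2\binom NK$. The minimax regret of adversarial assortment optimization with unit profits is $\Theta\big(\sqrt{\binom NKT}\big)$, with absolute constants.
\end{corollary}

\subsection{Proof techniques}

Call a $d$-subset of $[N]$ a \emph{cell}. There are $D=\binom Nd$ cells, each action contains $s=\binom Kd$ of them, and the reward is a sum of cell weights.

The lower bound of~\cite{CHW} hides one good cell. We hide a whole action $S^\star$ and spread its advantage over its $s$ cells. The danger is that the learner finds a few of these cells and uses them to locate the rest. Our adversary prevents this by tracking the posterior of $S^\star$. It centers the reward at the posterior mean, so that the learner gains nothing on average, and it damps the signal in directions of large posterior variance. Learning then uses up two budgets.
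\begin{itemize}
\item The posterior loses half of its entropy only after the learner has collected order $\log\binom NK$ nats of information.
\item Owing to the damping, the posterior probabilities of the cells stay comparable to uniform, in $\ell_2$ norm, for as long as our bound on the information is below order $s$.
\end{itemize}
The main technical step shows that \emph{every} posterior within both budgets has a large share of its variance in directions that are hardly damped. It rests on a version of the Sauer--Shelah lemma~\cite{Sauer,Shelah} for distributions: a random set of large entropy is exactly uniform on a large, suitably coupled, random set of coordinates.

For the upper bound, we group the cells of each action into blocks so as to minimize a truncated entropy. Minimality makes the block indicators nearly orthogonal, and this makes the minimum value a good potential for Thompson sampling.

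\subsection{Other related works}

The closest work is~\cite{CHW}. We take from it the model, the reduction of polynomial links to linear bandits, the single-cell averaging argument of Lemma~\ref{lem:single} (which goes back to~\cite{ACFS}), and the exchangeability argument used for Corollary~\ref{cor:mnl}. Cesa-Bianchi and Papini~\cite{CP} replaced the non-constructive instance of~\cite{CHW} by a parity perturbation, in a model with winner feedback. Lemma~\ref{lem:realize} uses such perturbations for many cells at once.

Linear combinatorial bandits were studied in~\cite{CL,BCK,ABL,CHK,Ito}. For $K$-subsets and rewards normalized to $[0,1]$, these works give the upper bound $O(\sqrt{NTK\log(N/K)})$~\cite{BCK} and the lower bound $\Omega(\sqrt{NTK})$~\cite{Ito}. Bacchiocchi, Cesari and Colomboni~\cite{BCC} recently used an adaptive adversary to show that $\log\binom NK$ is necessary for the \emph{realized} regret in the linear problem. Their comparator is chosen after the play, and their logarithm is present even when $K=1$, where the minimax value of~\eqref{eq:regret} is $\Theta(\sqrt{NT})$~\cite{AB}. Their bound therefore does not apply to~\eqref{eq:regret}. Our comparator is fixed before the first round.

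Our upper bounds use the information-ratio method of Russo and Van Roy~\cite{RVR}, together with minimax duality~\cite{BDKP,LS} and general potentials~\cite{LS}. The posterior in our lower bound evolves like a controlled version of Eldan's stochastic localization~\cite{Eldan}. The resampling in Lemma~\ref{lem:shatter} resembles the tangent sequences of decoupling theory~\cite{dlPG}.

\subsection{Notations}

Logarithms are natural, $H$ is Shannon entropy, and $h_2$ is the binary entropy function. We write $\Delta_h^dg(z)=\sum_{j=0}^d(-1)^{d-j}\binom djg(z+jh)$. The families of $K$-subsets and $d$-subsets of $[N]$ are $\cS$ and $\cC$. For $S\in\cS$, the vector $a_S\in\{0,1\}^{\cC}$ has entries $a_S(A)=\ind\{A\subseteq S\}$. Throughout,
\[
D=\binom Nd,\qquad s=\binom Kd=\|a_S\|_2^2,\qquad \lambda=\frac sD,\qquad \Lambda=\log\binom NK .
\]
Constants hidden by $O,\Omega,\Theta$ depend only on the subscripts.

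\section{Problem formulation and results}

Let $\mathcal F_t=(S_1,r_1,\dots,S_t,r_t)$. In round $t$, the adversary $\mathcal A$ draws $v_t\in[0,1]^N$ based on $\mathcal F_{t-1}$ and $v_1,\dots,v_{t-1}$. Simultaneously, the policy $\pi$ chooses $S_t\in\cS$ based on $\mathcal F_{t-1}$ and private randomness. Then $r_t\sim\mathrm{Bernoulli}(R(S_t,v_t))$. As in~\cite{CHW}, the minimax regret is
\[
\Reg=\Reg(g,N,K,T):=\inf_\pi\sup_{\mathcal A}\max_{S^\star\in\cS}\E\Big[\sum_{t=1}^TR(S^\star,v_t)-R(S_t,v_t)\Big].
\]

Let $g:[0,K]\to[0,1]$ be any non-constant Borel function. If $g$ is a polynomial of degree less than $K$, let $d$ be its degree. Otherwise let $d=K$. Define
\[
\sigma^2:=\min\{\sup g,\ 1-\inf g\},\qquad
\omega:=\sup\big\{|\Delta_h^dg(z)|:\ z\ge0,\ h>0,\ z+Kh\le K\big\}.
\]
Clearly $\sigma>0$. If $d<K$, then $\omega=d!\,|\alpha|>0$, where $\alpha$ is the leading coefficient of $g$. If $d=K$, then $\omega>0$ as well, because a bounded function on a compact interval whose $K$-th differences all vanish is a polynomial of degree less than $K$~\cite{Whitney}.

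\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every such $g$, every $N\ge2K$ and every $T\ge1$,
\begin{equation}\label{eq:main}
c_d\min\Big\{\omega\sqrt s\,T,\ \sigma\sqrt{DT\min\{\Lambda,s\}}\Big\}
\ \le\ \Reg\ \le\
C\sigma\sqrt{DT\min\{\Lambda,\ s\log(2s)\}},
\end{equation}
where $c_d=2^{-25d-8}$. If $d=K$, then moreover
\begin{equation}\label{eq:mainK}
\frac1{64}\min\Big\{2^{-K}\omega T,\ \sigma\sqrt{\tbinom NKT}\Big\}\ \le\ \Reg\ \le\ C\sigma\sqrt{\tbinom NKT}.
\end{equation}
Finally, $\Reg=\Theta_{g,K}(\min\{T,\sqrt{N^dT}\})$ for all $N>K$ and $T\ge1$.
\end{theorem}

\begin{remark}\label{rem:range}
Once $T\ge\sigma^2D/\omega^2$, the outer minimum on the left of~\eqref{eq:main} equals its second term. The two sides of~\eqref{eq:main} then differ by a factor of at most $C/c_d$ if $\Lambda\le s$, and of at most $(C/c_d)\sqrt{1+\log s}$ in all cases. We do not remove this last logarithm, and we have not optimized $c_d$.
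\end{remark}

Corollary~\ref{cor:informal} follows from Remark~\ref{rem:range} and~\eqref{eq:mainK}, since $D=\Theta_d(N^d)$, $s=\Theta_d(K^d)$ and $\Lambda=\Theta(K\log(N/K))$ for $N\ge2K$. We prove the upper bounds first and the lower bounds afterwards.

\subsection{Upper bounds}

Everything in this subsection holds for all $N\ge K$. For every $v$, the function $S\mapsto R(S,v)$ lies in the space
\[
\mathcal L:=\{S\mapsto\langle\theta,a_S\rangle:\theta\in\mathbb R^{\cC}\}.
\]
This is trivial for $d=K$. For $d<K$, expanding $g$ gives a linear combination of functions $\ind\{I\subseteq S\}$ with $|I|\le d$, and $\ind\{I\subseteq S\}=\binom{K-|I|}{d-|I|}^{-1}\sum_{A\in\cC:A\supseteq I}a_S(A)$.

There are finitely many deterministic policies, and randomized policies are their mixtures. Each pair $(\mathcal A,S^\star)$ defines a bounded vector of regrets, indexed by the deterministic policies. Apply the minimax theorem to the simplex of mixtures and the closed convex hull of these vectors. It then suffices to give, for each finitely supported prior on pairs $(\mathcal A,S^\star)$, a policy with small expected regret under that prior.

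Fix such a prior. We use Thompson sampling with a noisier observation. If $\sigma^2=\sup g$, put $b_t=r_t$. Otherwise put $b_t=1-r_t$. In both cases $\E[b_t\mid S_t,v_t]\in[0,\sigma^2]$. The learner draws a bit $o_t\sim\mathrm{Bernoulli}((\sigma^2+b_t)/4)$. Let $\E_t$ denote expectation given $(S_j,o_j)_{j<t}$, and let $p_t$ be the law of $S^\star$ given the same variables. The learner draws $S_t\sim p_t$ with fresh randomness.

Let $V_p$ be the restriction of $\mathcal L$ to the support of a distribution $p$, viewed as a subspace of $L^2(p)$. Its dimension is at most $D$. For a signed measure $\delta$ on that support and a subspace $U\subseteq L^2(p)$, write
\[
\delta(\psi)=\sum_S\delta(S)\psi(S),\qquad \|\delta\|_U=\sup\{|\delta(\psi)|:\psi\in U,\ \|\psi\|_{L^2(p)}\le1\}.
\]

\begin{lemma}\label{lem:ratio}
We have $\E_tp_{t+1}=p_t$ and $p_{t+1}\le2p_t$. For every orthogonal decomposition $V_{p_t}=\bigoplus_kU_k$ determined by $p_t$,
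\[
\E_t[R(S^\star,v_t)-R(S_t,v_t)]\le\sqrt8\,\sigma\sum_k\sqrt{\dim U_k\cdot\E_t\|p_{t+1}-p_t\|_{U_k}^2}.
\]
\end{lemma}

\begin{proof}
The first identity is the tower property. Write $p=p_t$ and $\delta=p_{t+1}-p_t$. On the support of $p$, define
\[
F(S,S')=\E_t[R(S',v_t)\mid S^\star=S]-\E_t[R(S',v_t)].
\]
Since $S_t$ is conditionally independent of $(S^\star,v_t)$, the regret in question equals $\sum_Sp(S)F(S,S)$.

Given $S_t=S'$, the bit $o_t$ has some mean $q=q(S')\in[\sigma^2/4,\sigma^2/2]$. Given also $S^\star=S$, its mean is $q\pm F(S,S')/4$, which lies in the same interval. The sign is fixed by the definition of $b_t$. Bayes' rule therefore gives $p_{t+1}\le2p$ and
\[
\delta(S)=\pm\, p(S)F(S,S_t)\frac{o_t-q}{4q(1-q)}.
\]
As $16q(1-q)\le8\sigma^2$, every $\psi\in L^2(p)$ satisfies
\begin{equation}\label{eq:info}
\sum_{S'}p(S')\Big(\sum_Sp(S)\psi(S)F(S,S')\Big)^2\le8\sigma^2\,\E_t\,\delta(\psi)^2 .
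\end{equation}
Let $(\psi_j)$ be a union of orthonormal bases of the $U_k$. Expand $F(S,\cdot)\in V_p$ in this basis. Cauchy--Schwarz in $S'$ and~\eqref{eq:info} give
\[
\sum_Sp(S)F(S,S)=\sum_j\sum_{S,S'}p(S)p(S')\psi_j(S)F(S,S')\psi_j(S')\le\sqrt8\,\sigma\sum_j\sqrt{\E_t\,\delta(\psi_j)^2}.
\]
Now apply Cauchy--Schwarz within each $U_k$, using $\sum_{j:\psi_j\in U_k}\delta(\psi_j)^2=\|\delta\|_{U_k}^2$.
\end{proof}

Apart from the factor $\sigma$, the first upper bound is the standard one~\cite{BCK,RVR,CHW}.

\begin{proposition}\label{prop:entropy}
$\Reg\le\sigma\sqrt{32\,DT\Lambda}$.
\end{proposition}

\begin{proof}
The function $-y\log y$ has second derivative at most $-1/(2p_t(S))$ on $(0,2p_t(S)]$. Hence Cauchy--Schwarz and Taylor's theorem give
\[
\E_t\|p_{t+1}-p_t\|_{V_{p_t}}^2\le\E_t\sum_S\frac{(p_{t+1}(S)-p_t(S))^2}{p_t(S)}\le4\big(H(p_t)-\E_tH(p_{t+1})\big).
\]
Use Lemma~\ref{lem:ratio} with a single subspace and sum over $t$ by Cauchy--Schwarz. The expected entropy decrements add up to at most $\Lambda$.
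\end{proof}

The second upper bound replaces entropy by potentials whose range involves $N$ only through a ratio $D/n$. The price is that each potential misses $n$ directions.

\begin{lemma}\label{lem:potential}
For every real $n\in(0,D]$ there is a function $\Phi_n$ on distributions over $\cS$, with values in $[0,s\log(13esD/n)]$, that has the following property. For each $p$ there is a subspace $W\subseteq V_p$ of codimension at most $n$ such that every random distribution $p'$ with $\E p'=p$ and $p'\le2p$ satisfies
\[
\E\|p'-p\|_W^2\le8\big(\Phi_n(p)-\E\Phi_n(p')\big).
\]
\end{lemma}

\begin{proof}
Put $L=n/(13s^2)$. Let $\phi(y)=y\log(e/(Ly))$ for $0\le y\le1/L$, and $\phi(y)=1/L$ for $y\ge 1/L$. This function is nonnegative and concave, with $\phi(0)=0$, so it is subadditive.

A \emph{grouping} $\cP$ assigns to each $S\in\cS$ a partition $\cP(S)$ of its $s$ cells into blocks. For $B\subseteq\cC$, let $y_B=p\{S:B\in\cP(S)\}$. Note that $\sum_By_B\le s$. Define
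\[
\Phi_n(p):=\min_{\cP}\sum_B\phi(y_B).
\]
The grouping into singletons and Jensen's inequality give $\Phi_n(p)\le D\phi(s/D)=s\log(13esD/n)$.

Fix a minimizing grouping for $p$. Call $B$ \emph{light} if $0<y_B\le1/(2L)$, and \emph{heavy} if $y_B>1/(2L)$. There are at most $2Ls$ heavy blocks. For distinct light blocks $B,B'$, let $z=z_{BB'}$ be the probability that both belong to $\cP(S)$. Suppose $z>0$, and merge the two blocks wherever they occur together. This lowers $y_B$ and $y_{B'}$ by $z$ and raises $y_{B\cup B'}$ by $z$. By minimality, subadditivity and concavity,
\[
0\le\phi(z)-z\phi'(y_B)-z\phi'(y_{B'})=z\log\frac{eLy_By_{B'}}{z}.
\]
Thus $z_{BB'}\le eLy_By_{B'}$ in all cases.

For light $B$, let $u_B(S)=\ind\{B\in\cP(S)\}/\sqrt{y_B}$. The Gram matrix $G$ of these unit vectors in $L^2(p)$ satisfies
\[
\|G-I\|_{\mathrm F}^2=\sum_{B\ne B'}\frac{z_{BB'}^2}{y_By_{B'}}\le eL\sum_{B\ne B'}z_{BB'}\le eLs^2.
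\]
So at most $4eLs^2$ of its eigenvalues are below $1/2$. Let $W'$ consist of the functions $\sum_Bc_Bu_B$ with $c$ in the span of the eigenvectors of eigenvalue at least $1/2$. The span of all block indicators contains $V_p$, because $\langle\theta,a_S\rangle=\sum_{B\in\cP(S)}\sum_{A\in B}\theta_A$. Within this span, $W'$ has codimension at most $4eLs^2+2Ls\le n$. Hence $W:=W'\cap V_p$ has codimension at most $n$ in $V_p$.

Let $y'_B$ be the mass of $B$ under $p'$, for the same grouping. Every $\psi\in W$ can be written as $\sum_Bc_Bu_B$ with $\|c\|_2^2\le2\|\psi\|_{L^2(p)}^2$. Therefore
\[
\|p'-p\|_W^2\le2\sum_{B\text{ light}}\frac{(y'_B-y_B)^2}{y_B}.
\]
On the other hand, $\E y'_B=y_B$ and $y'_B\le2y_B$. For light $B$ we have $\phi''\le-1/(2y_B)$ on $(0,2y_B)$. Using Taylor's theorem for light blocks and Jensen's inequality for the others,
\[
\Phi_n(p)-\E\Phi_n(p')\ge\sum_B\big(\phi(y_B)-\E\phi(y'_B)\big)\ge\E\sum_{B\text{ light}}\frac{(y'_B-y_B)^2}{4y_B}.\qedhere
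\]
\end{proof}

\begin{proposition}\label{prop:sparse}
$\Reg\le C\sigma\sqrt{DTs\log(2s)}$ for an absolute constant $C$.
\end{proposition}

\begin{proof}
Let $n_k=2^{-k}D$. In round $t$, let $W_k$ be the subspace from Lemma~\ref{lem:potential} for $p_t$ and $n_k$. Starting from $V^0=V_{p_t}$, put $U_k=V^{k-1}\cap W_k$, and let $V^k$ be the orthogonal complement of $U_k$ in $V^{k-1}$. Then $\dim V^k\le n_k$, so $V^k=\{0\}$ once $n_k<1$. Thus $V_{p_t}=\bigoplus_{k\ge1}U_k$, with $\dim U_k\le n_{k-1}$.

By Lemmas~\ref{lem:ratio} and~\ref{lem:potential}, the conditional regret of round $t$ is at most
\[
8\sigma\sum_{k\ge1}\sqrt{n_{k-1}\big(\Phi_{n_k}(p_t)-\E_t\Phi_{n_k}(p_{t+1})\big)}.
\]
For each $k$, take expectations, apply Cauchy--Schwarz in $t$, and telescope. The total regret is at most
\[
8\sigma\sum_{k\ge1}\sqrt{2^{1-k}DTs\log(13e\,2^ks)}\le C\sigma\sqrt{DTs\log(2s)}.\qedhere
\]
\end{proof}

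Together with $\Reg\le T$, Propositions~\ref{prop:entropy} and~\ref{prop:sparse} give all the upper bounds in Theorem~\ref{thm:main}.

\subsection{Lower bounds}

The central result is the following.

\begin{lemma}\label{lem:lower}
If $K\ge64d$ and $N\ge2K$, then the lower bound in~\eqref{eq:main} holds.
\end{lemma}

Its proof uses two lemmas. The first says that the adversary can produce any sufficiently small vector of cell weights.

\begin{lemma}\label{lem:realize}
There is $m\in(0,1)$, with $\tau^2:=m(1-m)\ge\sigma^2/16$, for which the following holds. If $\theta\in\mathbb R^{\cC}$ satisfies $\min\{\|\theta\|_1,3^d\|\theta\|_2\}\le2^{-d-2}\omega$, then there is a finitely supported distribution $\mu_\theta$ on $[0,1]^N$ such that
\[
\E_{v\sim\mu_\theta}R(S,v)=m+\langle\theta,a_S\rangle\qquad\text{for all }S\in\cS.
\]
\end{lemma}

\begin{proof}
Choose $z,h$ as in the definition of $\omega$, with $|\Delta_h^dg(z)|\ge\omega/2$, and put $\gamma=2^{-d}\Delta_h^dg(z)$. For $\xi\in\{\pm1\}^N$, let $v_i(\xi)=z/K+h(1+\xi_i)/2\in[0,1]$ and $\xi^A=\prod_{i\in A}\xi_i$. Norms and expectations of functions of $\xi$ refer to the uniform distribution.

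The multilinear expansion of $\xi\mapsto R(S,v(\xi))$ involves only coordinates in $S$ and has degree at most $d$. Its constant term $m_0$ does not depend on $S$. For a cell $A\subseteq S$, the coefficient of $\xi^A$ is $2^{-d}$ times a weighted average of $\Delta_h^dg(z+jh)$ over $0\le j\le K-d$. This equals $\gamma$, since either $d=K$ or $\Delta_h^dg$ is constant.

We claim that there is a function $u$ with $\|u\|_\infty\le1$ and
\begin{equation}\label{eq:moments}
\E[u\,\xi^A]=2\theta_A/\gamma\quad(|A|=d),\qquad \E[u\,\xi^A]=0\quad(|A|<d).
\end{equation}
Note that $2/|\gamma|\le2^{d+2}/\omega$. Under the $\ell_1$ condition, take $u=(2/\gamma)\sum_A\theta_A\xi^A$.

Under the $\ell_2$ condition we use Bonami's lemma: $\|P\|_4\le3^{d/2}\|P\|_2$ for every polynomial $P$ of degree at most $d$ on $\{\pm1\}^N$~\cite[Section~9.1]{OD}. With H\"older's inequality $\|P\|_2^3\le\|P\|_1\|P\|_4^2$, it gives $\|P\|_2\le3^d\|P\|_1$. On such polynomials, the linear functional $P\mapsto(2/\gamma)\sum_{A\in\cC}\theta_A\E[P\xi^A]$ is therefore bounded in absolute value by $(2/|\gamma|)\|\theta\|_2\|P\|_2\le\|P\|_1$. By the Hahn--Banach theorem it has the form $P\mapsto\E[uP]$ with $\|u\|_\infty\le1$. This proves the claim.

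In particular, $1+u$ is a probability density. Pick $z_+,z_-\in[0,K]$ with $g(z_+)\ge\sigma^2/2$ and $1-g(z_-)\ge\sigma^2/2$. Under $\mu_\theta$, with probability $1/2$ output $v(\xi)$, where $\xi$ has density $1+u$. With probability $1/4$ each, output the constant vector with entries $z_+/K$ or $z_-/K$. By~\eqref{eq:moments}, the required identity holds with $m=m_0/2+g(z_+)/4+g(z_-)/4$. Both $m$ and $1-m$ are at least $\sigma^2/8$, and one of them is at least $1/2$.
\end{proof}

The second lemma describes the posteriors that are within both budgets. We prove it in Section~\ref{sec:spectral}.

\begin{lemma}\label{lem:spectral}
Let $K\ge64d$ and $N\ge2K$. Let $p$ be a distribution on $\cS$, let $x$ and $\Sigma$ be the mean and covariance matrix of $a_S$ for $S\sim p$, and put $M=(I+\Sigma/\lambda)^{-1}$. If
\begin{equation}\label{eq:budgets}
H(p)\ge\Lambda/2\qquad\text{and}\qquad\|x\|_2^2\le8\lambda s,
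\end{equation}
then $\tr(M\Sigma)\ge2^{-22d-4}s$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Take $m,\tau$ from Lemma~\ref{lem:realize}, and set
\[
\kappa=\min\{\Lambda,s\},\qquad
\eta=\min\bigg\{\frac{6^{-d}\omega}{4\sqrt{2s}},\ \frac\tau s\sqrt{\frac{\kappa D}{8T}}\bigg\}.
\]

\emph{The adversaries.} We define distributions $p_t$ on $\cS$ as functions of $\mathcal F_{t-1}$. Let $p_1$ be uniform. Given $p_t$, define $x_t,\Sigma_t,M_t$ as in Lemma~\ref{lem:spectral}, and put
\begin{equation}\label{eq:update}
\theta_t(S)=\eta M_t(a_S-x_t),\qquad
p_{t+1}(S)=p_t(S)\Big(1+\langle\theta_t(S),a_{S_t}\rangle\frac{r_t-m}{\tau^2}\Big).
\end{equation}
The vectors $a_S$ and $x_t$ are nonnegative and have squared norm at most $s$, and $0\preceq M_t\preceq I$. Hence $\|\theta_t(S)\|_2\le\eta\sqrt{2s}\le6^{-d}\omega/4$, and Lemma~\ref{lem:realize} applies. For $S^\star\in\cS$, the adversary $\mathcal A_{S^\star}$ draws $v_t\sim\mu_{\theta_t(S^\star)}$ with fresh randomness in each round.

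Fix any policy, and let it play against $\mathcal A_{S^\star}$ for a uniformly random $S^\star$. We check by induction that $p_t$ is the law of $S^\star$ given $\mathcal F_{t-1}$. The action $S_t$ is independent of $S^\star$ given $\mathcal F_{t-1}$. Given $(\mathcal F_{t-1},S_t,S^\star)$, the reward has mean $m+\langle\theta_t(S^\star),a_{S_t}\rangle$. Since $\sum_Sp_t(S)\theta_t(S)=0$, it follows that
\begin{equation}\label{eq:centered}
r_t\mid(\mathcal F_{t-1},S_t)\ \sim\ \mathrm{Bernoulli}(m).
\end{equation}
The update in~\eqref{eq:update} is thus exactly Bayes' rule, which completes the induction.

By~\eqref{eq:centered}, the learner's expected reward is $m$ in every round. Given $\mathcal F_{t-1}$, the expected reward of $S^\star$ is $m+\sum_Sp_t(S)\langle\theta_t(S),a_S\rangle=m+\eta\tr(M_t\Sigma_t)$. Therefore
\begin{equation}\label{eq:bayes}
\E\sum_{t=1}^T\big[R(S^\star,v_t)-R(S_t,v_t)\big]=\eta\sum_{t=1}^T\E\tr(M_t\Sigma_t).
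\end{equation}

\emph{The two budgets.} The matrices $M_t$ and $\Sigma_t$ commute, and $0\preceq M_t\Sigma_t\preceq\lambda I$. Let $\E'$ denote expectation given $(\mathcal F_{t-1},S_t)$, and put $\iota=\eta^2\lambda s/\tau^2$. Our choice of $\eta$ ensures $T\iota\le\kappa/8$.

We have $\E'p_{t+1}=p_t$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence and using~\eqref{eq:update} and~\eqref{eq:centered},
\[
H(p_t)-\E'H(p_{t+1})=\E'D_{\mathrm{KL}}(p_{t+1}\|p_t)
\le\frac{\eta^2}{\tau^2}\,a_{S_t}^\top M_t\Sigma_tM_ta_{S_t}\le\iota .
\]
The same update gives $x_{t+1}-x_t=\eta\,\Sigma_tM_ta_{S_t}(r_t-m)/\tau^2$, which has conditional mean zero. Hence
\[
\E'\|x_{t+1}\|_2^2-\|x_t\|_2^2=\frac{\eta^2}{\tau^2}\|\Sigma_tM_ta_{S_t}\|_2^2\le\lambda\iota .
\]
Initially $H(p_1)=\Lambda$ and $\|x_1\|_2^2=D\lambda^2=\lambda s$. So for every $t\le T$,
\[
\E[\Lambda-H(p_t)]\le\frac\kappa8\le\frac\Lambda8,\qquad
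\E\|x_t\|_2^2\le\lambda s+\frac{\lambda\kappa}8\le2\lambda s .
\]
By Markov's inequality, each condition in~\eqref{eq:budgets} fails for $p_t$ with probability at most $1/4$.

\emph{Conclusion.} Since $\tr(M_t\Sigma_t)\ge0$ always, Lemma~\ref{lem:spectral} shows that~\eqref{eq:bayes} is at least
\[
2^{-22d-5}\eta sT
=2^{-22d-5}\min\bigg\{\frac{6^{-d}\omega\sqrt s\,T}{4\sqrt2},\ \tau\sqrt{\frac{\kappa DT}8}\bigg\}
\ge c_d\min\big\{\omega\sqrt s\,T,\ \sigma\sqrt{\kappa DT}\big\},
\]
where we used $\tau\ge\sigma/4$. The left side of~\eqref{eq:bayes} is an average over $S^\star$. Hence, for some fixed $S^\star$, the adversary $\mathcal A_{S^\star}$ forces this regret against the fixed comparator $S^\star$.
\end{proof}

For $K<64d$ it is enough to hide a single cell. The next proof is the averaging argument of~\cite{CHW}, with Lemma~\ref{lem:realize} supplying explicit constants.

\begin{lemma}\label{lem:single}
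For all $N>K$ and $T\ge1$,
\[
\Reg\ge\frac{(1-K/N)^2}{16}\min\big\{2^{-d}\omega T,\ \sigma\sqrt{DT/s}\big\}.
\]
\end{lemma}

\begin{proof}
Note that $\lambda\le K/N<1$. Let $\epsilon=\frac{1-\lambda}2\min\{2^{-d-2}\omega,\tau/\sqrt{\lambda T}\}$, and fix a policy. Under $\Prob_0$, the $v_t$ are i.i.d.\ from $\mu_0$. Under $\Prob_A$, for $A\in\cC$, they are i.i.d.\ from $\mu_\theta$, where $\theta$ equals $\epsilon$ at $A$ and zero elsewhere. Let $T_A$ count the rounds with $A\subseteq S_t$. Under $\Prob_A$, the regret against any $S^\star\supseteq A$ is $\epsilon(T-\E_AT_A)$.

Lemma~\ref{lem:realize} also applies to $2\theta$, so $m+2\epsilon\le1$. The divergence of $\mathrm{Bernoulli}(m)$ from $\mathrm{Bernoulli}(m+\epsilon)$ is then at most $\epsilon^2/((m+\epsilon)(1-m-\epsilon))\le2\epsilon^2/\tau^2$. The chain rule and Pinsker's inequality, applied to the laws of $\mathcal F_T$, give
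\[
\E_AT_A\le\E_0T_A+T(\epsilon/\tau)\sqrt{\E_0T_A}.
\]
The average of $\E_0T_A$ over $A$ is $\lambda T$. By Jensen's inequality, the average regret is at least
\[
\epsilon T\big(1-\lambda-(\epsilon/\tau)\sqrt{\lambda T}\big)\ge\epsilon T(1-\lambda)/2 .
\]
Substituting $\epsilon$ and $\tau\ge\sigma/4$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bounds remain. Lemma~\ref{lem:lower} gives~\eqref{eq:main} for $K\ge64d$. If $K<64d$, then $s\le(64e)^d\le2^{8d}$. For $N\ge2K$, Lemma~\ref{lem:single} then gives
\[
\Reg\ge\frac{2^{-d}}{64s}\min\{\omega\sqrt s\,T,\ \sigma\sqrt{sDT}\}\ge c_d\min\{\omega\sqrt s\,T,\ \sigma\sqrt{sDT}\},
\]
which implies~\eqref{eq:main}. The bound~\eqref{eq:mainK} is Lemma~\ref{lem:single} with $d=K$ and $s=1$. The last assertion also follows from Lemma~\ref{lem:single}, because $1-K/N\ge1/(K+1)$ and $D\ge(N/d)^d$.
\end{proof}

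\begin{proof}[Proof of Corollary~\ref{cor:mnl}]
For $g(x)=x/(1+x)$ we have $d=K$ and $\sigma^2=K/(K+1)$. Also,
\[
\omega\ge|\Delta_1^Kg(0)|=\Big|\sum_{j=0}^K\binom Kj\frac{(-1)^j}{j+1}\Big|=\int_0^1(1-y)^K\,dy=\frac1{K+1}.
\]
So~\eqref{eq:mainK} gives the claim when the seller sees only whether a purchase occurs. The upper bound remains valid when the product is also revealed.

For the lower bound, construct the instances of Lemma~\ref{lem:single} with $u$ a multiple of $\xi^A$, as in the $\ell_1$ case of Lemma~\ref{lem:realize}. Since $|A|=K$, the vector $(v_{ti})_{i\in S}$ is exchangeable for every $S\in\cS$. The rounds are independent, so given the past, $S_t$, and the occurrence of a purchase, the product bought is uniform on $S_t$ in every instance. A seller with binary feedback can simulate it, and the proof of Lemma~\ref{lem:single} applies unchanged.
\end{proof}

\section{Proof of Lemma~\ref{lem:spectral}}\label{sec:spectral}

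We shall construct orthonormal random variables, one per cell, each correlated with the indicator of its own cell. If the memberships of the arms in $S$ were independent, products of centered indicators would do. The next lemma recovers enough exact independence from entropy alone.

\begin{lemma}[Random shattering]\label{lem:shatter}
Every random subset $S$ of $[N]$ can be coupled with a random subset $J$ of $[N]$ such that:
\begin{enumerate}
\item given $J$, the set $S\cap J$ is uniform over the subsets of $J$;
\item $H(S)\le2k\log(eN/k)$, where $k=\E|J|$ and the right side is zero if $k=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_i=\ind\{i\in S\}$, and let $U_1,\dots,U_N$ be uniform on $[0,1]$, independent of each other and of $X$. For $i=N,N-1,\dots,1$, in this order, define
\[
\pi_i=\Prob(X_i=1\mid X_{<i},Y_{>i}),\qquad X_i'=\ind\{U_i\le\pi_i\},\qquad Y_i=\ind\{X_i\ne X_i'\}.
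\]
Put $J=\{i:Y_i=1\}$.

The vector $Y_{>i}$ is a function of $(X,U_{>i})$. So, given $(X_{<i},Y_{>i})$, the bits $X_i$ and $X_i'$ are independent and both have mean $\pi_i$. By symmetry, on the event $\{Y_i=1\}$ the bit $X_i$ is fair given $(X_{<i},Y_{\ge i})$. By the recursive definition, $Y_{<i}$ is a function of $(X_{<i},Y_{\ge i},U_{<i})$, and $U_{<i}$ is independent of $(X,Y_{\ge i})$. Conditioning also on $Y_{<i}$ therefore leaves the law of $X_i$ unchanged. Thus $X_i$ is fair given $(X_{<i},J)$ whenever $i\in J$. Revealing the coordinates of $J$ in increasing order proves the first claim.

Next, let $\beta_i=\Prob(i\in J)=\E[2\pi_i(1-\pi_i)]$. For $\pi\in[0,1]$ we have $\min\{\pi,1-\pi\}\le2\pi(1-\pi)\le1/2$, and hence $h_2(\pi)\le h_2(2\pi(1-\pi))$. Jensen's inequality gives
\[
H(X_i\mid X_{<i},Y_{>i})=\E\, h_2(\pi_i)\le h_2(\beta_i).
\]
Since conditioning does not increase entropy,
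\[
H(X)\le H(Y)+\sum_iH(X_i\mid X_{<i},Y)\le2\sum_ih_2(\beta_i)\le2Nh_2(k/N)\le2k\log(eN/k).\qedhere
\]
\end{proof}

Now let $p$ satisfy~\eqref{eq:budgets}, and couple $S\sim p$ with $J$ as in Lemma~\ref{lem:shatter}.

\paragraph{The set $J$ is large.}
Suppose $k=\E|J|\le K/32$. The function $k\log(eN/k)$ is increasing on $[0,N]$, and $32e<2^7\le(N/K)^7$. Therefore
\[
H(p)\le\frac K{16}\log\frac{32eN}K<\frac K2\log\frac NK\le\frac\Lambda2,
\]
contrary to~\eqref{eq:budgets}. So $k>K/32$, and $k-d\ge K/64$.

For a cell $A$, let $y_A=\Prob(A\subseteq S\cap J)$. Then $y_A\le x_A$, and $y_A=2^{-d}\Prob(A\subseteq J)$ by Lemma~\ref{lem:shatter}. Using $\binom jd\ge(j-d)_+^d/d!$, Jensen's inequality and~\eqref{eq:budgets}, we get
\[
\sum_Ay_A=2^{-d}\,\E\binom{|J|}d\ge2^{-d}\frac{(K/64)^d}{d!}\ge2^{-7d}s,
\qquad
\sum_Ay_A^2\le\|x\|_2^2\le\frac{8s^2}D .
\]
H\"older's inequality now gives
\begin{equation}\label{eq:holder}
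\Big(\sum_A\sqrt{y_A}\Big)^2\ge\frac{(\sum_Ay_A)^3}{\sum_Ay_A^2}\ge2^{-21d-3}sD .
\end{equation}

\paragraph{An orthonormal family.}
For cells with $y_A>0$, define
\[
\psi_A=\frac{\ind\{A\subseteq J\}}{\sqrt{2^dy_A}}\prod_{i\in A}\big(2\cdot\ind\{i\in S\}-1\big).
\]
For the other cells put $\psi_A=0$. Given $J$, the signs $2\cdot\ind\{i\in S\}-1$ with $i\in J$ are independent and uniform. Hence the nonzero $\psi_A$ are orthonormal and have mean zero. When $A\subseteq S$, the product of signs equals one, so
\[
\E[a_S(A)\psi_A]=2^{-d/2}\sqrt{y_A}.
\]
Let $Q=\E[(a_S-x)\psi^\top]$, a $D\times D$ matrix. Then $\tr Q=2^{-d/2}\sum_A\sqrt{y_A}$. For every $w\in\mathbb R^{\cC}$, Bessel's inequality gives
\[
\|Q^\top w\|_2^2=\sum_A\big(\E[\langle w,a_S-x\rangle\psi_A]\big)^2\le w^\top\Sigma w .
\]
In other words, $QQ^\top\preceq\Sigma$.

\paragraph{The trace bound.}
Since $\tr\Sigma\le s$, we have $\tr M^{-1}=D+\tr\Sigma/\lambda\le2D$. Apply Cauchy--Schwarz for the Frobenius inner product to $M^{-1/2}$ and $M^{1/2}Q$:
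\[
2^{-d}\Big(\sum_A\sqrt{y_A}\Big)^2=(\tr Q)^2\le\tr(M^{-1})\,\tr(MQQ^\top)\le2D\,\tr(M\Sigma).
\]
With~\eqref{eq:holder}, this yields $\tr(M\Sigma)\ge2^{-22d-4}s$. \qed

\section{Conclusion and future directions}

For a link of fixed degree $d\ge2$ and a long horizon, the factor in Question~\ref{q:main} is necessary as long as $\log\binom NK=O_d(\binom Kd)$. In that range Theorem~\ref{thm:main} determines the dependence of the minimax regret on $g$, $N$, $K$ and $T$. For larger $N$, the number $\binom Kd$ of cells in an action replaces $\log\binom NK$, and our bounds differ by a factor $O_d(\sqrt{\log K})$.

Several points are not settled here. Lemma~\ref{lem:lower} uses the adaptivity that the model of~\cite{CHW} allows, and we do not know whether an oblivious adversary can force the same regret. For horizons below the threshold of Remark~\ref{rem:range}, our bounds match only up to constants depending on $g$ and $K$. The constant $c_d$ is exponentially small, which leaves room when $d<K$ grows with $K$. Finally, Proposition~\ref{prop:sparse} goes through the minimax theorem and does not supply an efficient algorithm.

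\begin{thebibliography}{99}

\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.

\bibitem{ABL} J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research} 39, 2014.

\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32, 2002.

\bibitem{BCC} F. Bacchiocchi, T. Cesari and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

\bibitem{BCK} S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.

\bibitem{BDKP} S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.

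\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. Combinatorial bandits. \emph{Journal of Computer and System Sciences} 78, 2012.

\bibitem{CP} N. Cesa-Bianchi and M. Papini. $m$-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.

\bibitem{CHW} X. Chen, Y. Han and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. \emph{ICML}, 2021. arXiv:2101.01301.

\bibitem{CHK} A. Cohen, T. Hazan and T. Koren. Tight bounds for bandit combinatorial optimization. \emph{COLT}, 2017.

\bibitem{dlPG} V. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis} 23, 2013.

\bibitem{Ito} S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura and K. Kawarabayashi. Improved regret bounds for bandit combinatorial optimization. \emph{NeurIPS}, 2019.

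\bibitem{LS} T. Lattimore and C. Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}, 2019.

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{RVR} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research} 17, 2016.

\bibitem{Sauer} N. Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A} 13, 1972.

\bibitem{Shelah} S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific Journal of Mathematics} 41, 1972.

\bibitem{Whitney} H. Whitney. On bounded functions with bounded $n$th differences. \emph{Proceedings of the American Mathematical Society} 10:480--481, 1959.

\end{thebibliography}

\end{document}
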